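# A sharp trade-off between differentiation and integration in smooth cascade observers for LTV systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-asymptotic observers for linear time-varying (LTV) systems are computed either by differentiating the coefficients, as in the modulating function method, or by integrating the transition matrix. This paper determines how much of one operation is needed to avoid the other. We consider causal observers made of finitely many smooth blocks in cascade. They use $r$ derivatives of the coefficients and solve data-dependent linear differential equations of order at most $k$, or nonlinear ones of order at most $k-1$. The value $k=0$ denotes a single layer of modulation integrals. Such an observer can be exact in fixed time for all single-output plants of order $n\ge2$, with given bounds on strong observability and on the coefficient derivatives, if and only if $r+2k\ge 2n-2$. The threshold is $2n-3$ for a constant output matrix and $n-1$ for the observability canonical form. All three follow from one formula, which also covers multi-output plants whose partial observability matrices have maximal rank. Sufficiency is shown by new modulating function observers with an $\mathcal L_2$ error bound. Necessity follows from a Lie bracket argument, which extends to time-invariant asymptotic cascade observers with bounded state.

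## 1 Introduction

A non-asymptotic observer returns the exact state after a time chosen by the designer. For time-invariant plants, such observers can be built from delayed Luenberger estimates [6] or from modulating functions (MFs) [3, 8, 17], and the kernels are computed once. The coefficients of an LTV plant, however, are often measured inputs or scheduling signals. The kernel must then be produced from the coefficients as they arrive.

Two ways of doing this are established. Mazenc, Malisoff and Niculescu [11] integrate the transition matrix, a linear equation of order $n$. Parameter estimation-based observers [14] and their recent algebraic versions [15] rest on the same matrix. Noack, N'Doye, Reger and Laleg-Kirati [13] instead pass to the observability companion form and apply a fixed MF. Their continuous-time observer solves no differential equation, but its kernel, written out, contains derivatives of the output matrix up to order $2n-1$. Input derivatives enter Williamson's observer for bilinear systems in a similar way [20].

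In [13], the choice between integrating and differentiating the model is left as a design decision. This raises three questions. Can an exact observer avoid both operations? Are there designs between the two extremes? What is the best exchange rate?

Some obstructions to avoiding integration are classical. A generic linear equation cannot be solved through equations of lower order [19], and the Lie algebra of a control system limits its cascade decompositions [9]. A discrete counterpart for diagonal state-space models appears in [16]. These results concern simulation in open loop. An observer also receives the output, and [13] shows that the obstruction can then disappear entirely. The theory of lowering input derivatives [5, 7] concerns transformations of a given realization, whereas an observer may have arbitrarily many states.

For causal observers made of smooth blocks in cascade, and for classes of strongly observable plants with bounded coefficient derivatives, this paper answers the three questions.

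1. We construct a family of fixed-time MF observers in which two derivatives of the coefficients replace one order of integration per output (Theorem 1). Part of the construction integrates coefficients that the companion form would differentiate.
2. We prove that the family is optimal for every number of derivatives (Theorem 2). Once iterated quadratures are admitted, no finite number of further quadratures, fixed linear filters, delays or smooth static maps improves it.
3. We extend the lower bound to time-invariant asymptotic observers with bounded state. For the canonical form, whenever quadratures do not suffice, a single scalar input already forces the bound (Corollaries 1 and 2).

Section 2 states the problem and gives the design. Section 3 proves its optimality. Section 4 discusses the realization and two examples, and Section 5 concludes.

**Notation.** Smooth means $\mathcal C^\infty$. Vertical stacking is written $\operatorname{col}$, the pseudo-inverse is $X^\dagger$, and $e_i$ is a unit vector. For an $a\times b$ matrix, $\sigma_{\min}$ is the least of its $\min(a,b)$ singular values. Vector fields act on functions, with $[X,X']=XX'-X'X$. We identify $\mathfrak{sl}_m$ with the traceless linear vector fields on $\mathbb R^m$.

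## 2 Algebraic Observer Design with Partial Integration

### 2.1 Time-variant Problem Setup

Consider
$$\dot x=A(t)x+w+d,\qquad \tilde y=C(t)x+\nu=y+\nu, \tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$ and $1\le p<n$. The input $w$ is known, while $d,\nu\in\mathcal L_2^{\rm loc}$ are unknown. Put
$$\mathcal N\psi=\dot\psi+\psi A,\quad C_i=\mathcal N^iC,\quad \mathcal O_i=\operatorname{col}(C_0,\dots,C_{i-1}),\quad \bar n=\lceil n/p\rceil .$$

Prior knowledge of the structure is described by an integer $q$ with $0\le pq\le n$, through the condition
$$\mathcal O_q\equiv[\,I_{pq}\ \ 0\,]. \tag{2}$$
For $q=0$ there is no restriction, and $q=1$ means a constant output matrix. The case $p=1$, $q=n$ is the observability canonical form.

The free coefficients are $\rho=(G,H)$, where $G=C_q$ and $H$ consists of the last $n-pq$ rows of $A$. Thus $\rho=(C,A)$ if $q=0$. Otherwise $A=\operatorname{col}(C_1,\dots,C_{q-1},G,H)$. By induction,
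$$C_{q+i}=G^{(i)}+\text{a polynomial in }\rho,\dots,\rho^{(i-1)}. \tag{3}$$

Let $r\ge0$ be the number of derivatives of $\rho$ that the observer may use.

**Assumption 1.** Constants $N\ge r+n+1$ and $\bar\rho,\delta>0$ are fixed. The plant class $\mathcal P$ consists of all smooth $\rho$ on $[0,\infty)$ with
$$\sup_t\|\rho^{(i)}(t)\|<\bar\rho\quad(0\le i\le N),\qquad \inf_t\sigma_{\min}(\mathcal O_i(t))>\delta\quad(1\le i\le\bar n).$$
It contains a constant element $\rho^\circ$.

For $p=1$ the second condition is strong observability, the uniform version of the Silverman–Meadows test [18] that is used in [13].

**Definition 1 (Observer of type $(r,k)$).** A *cascade* started at $t_0$ is a finite list of blocks $l=1,\dots,L$. Block $l$ receives
$$\zeta_l=(t,\rho,\dot\rho,\dots,\rho^{(r)},\tilde y,w,\xi_1,\dots,\xi_{l-1})$$
and produces $\xi_l$ in one of three ways:

- (M) a modulation $\xi_l(t)=\int_{t_0}^t g_l(t,\zeta_l(\tau))\,d\tau$ of any finite dimension;
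- (L) a linear loop $\dot\xi_l=F_l(\zeta_l)\xi_l+g_l(\zeta_l)$ of dimension at most $k$;
- (N) a nonlinear loop $\dot\xi_l=g_l(\zeta_l,\xi_l)$ of dimension at most $k-1$.

Its output is $\hat x=h(\zeta_{L+1})$. All maps are smooth on open sets. For $k=0$ the cascade consists of a single block (M).

An *observer of type $(r,k)$* has fixed update instants $0=\tau_0<\tau_1<\dots\to\infty$. For smooth data, its estimate on $[\tau_i,\tau_{i+1})$ is the output of such a cascade. The blocks, the output map and the initial values may be chosen by an arbitrary rule from the data on $[0,\tau_i]$.

The observer is *exact* if there is a $T$ such that $\hat x(t)=x(t)$ for all $t\ge T$, all $\rho\in\mathcal P$, all $x(0)$ and all smooth $w$, whenever $d=\nu=0$.

**Remark 1 (Scope).** Between sufficiently close updates, a delayed signal is a function of time determined by the past. The same holds for the old part of a moving-horizon integral and for the free response of a linear filter. Definition 1 therefore includes delays, clock-driven resets, and data-independent linear filters of any order with smooth kernels.

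The continuous-time observer of [13] has $k=0$, and designs based on the transition matrix have $k=n$. A scalar linear equation is solved by two quadratures, so $k=1$ means a closed formula in iterated integrals. Nonsmooth maps, such as those of sliding-mode observers, and modulations inside feedback loops are not included.

The result is expressed by two integers:
$$j=\begin{cases}\lfloor (r+q)/2\rfloor+1,& r\ge q,\\[2pt] \lceil (r+q)/2\rceil,& r<q,\end{cases}\qquad m=\max\{n-pj,\,0\}. \tag{4}$$
The design treats $y,\dots,y^{(j-1)}$ by partial integration and the remaining $m$ coordinates by a differential equation.

### 2.2 Modulating Functions with a Reduced Adjoint Equation

We work on a window with local time $s\in[0,T]$, where $T\le1$. A signal is *computable* if it is a smooth function of $s,\rho,\dots,\rho^{(r)}$ and of the states of a cascade driven by these variables. This cascade consists of integrators and linear loops of dimension $m$. The formulas must not depend on the plant, apart from one finite choice made below.

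A signal has *grade $\alpha$* if its derivatives of orders $0,\dots,\alpha$ are computable. Sums, products and inverses preserve the grade. Repeated differentiation gives the rule
$$Z\text{ computable},\quad \dot Z=ZF+g,\quad F,g\text{ of grade }\alpha\quad\Longrightarrow\quad Z\text{ has grade }\alpha+1. \tag{5}$$

All matrices inverted below have uniformly bounded inverses. Hence the computable signals that occur are bounded, together with their first $N-r>n$ derivatives, uniformly over $\mathcal P$ and over the position of the window.

The first lemma raises the grade of the coefficients by integrating them. A related use of antiderivatives underlies the regularization of differential operators with rough coefficients [12].

**Lemma 1 (Smoothing transformation).** There is a computable $U(s)$, with $U(0)=I$ and uniformly bounded inverse, such that $A$ and $\mathcal O_j$ have grade $j-1$ in the coordinates $Ux$. If $r\ge q-1$, one can take $U=I$.

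*Proof.* If $r\ge q$, then $j-1\le r$. By (3), $\mathcal O_j$ has grade $r-(j-1-q)\ge j-1$. If $r=q-1$, then $j=q$, so $\mathcal O_j$ is constant and $A$ has grade $r=j-1$.

Let $r\le q-2$, so that $r<j<q$ and $m\ge1$. Suppose that in the current coordinates:

- $\mathcal O_j=[I\ 0]$;
- $C_j,\dots,C_q$ have grade $r$;
- $A$ has grade $\alpha$, where $r\le\alpha<j-1$.

The original coordinates satisfy this with $\alpha=r$, unless they already meet the claim. Let $A_z$ be the last $m$ rows of $A$, and solve
$$\dot\Theta=-\Theta_zA_z,\qquad \Theta=[\Theta_Y\ \ \Theta_z]\in\mathbb R^{m\times n},\qquad\Theta(0)=[0\ \ I_m]. \tag{6}$$
The rows of the invertible matrix $\Theta_z$ are linear loops of dimension $m$, and $\Theta_Y$ follows by quadrature. By (5), $U=\operatorname{col}([I\ 0],\Theta)$ has grade $\alpha+1$.

In the new coordinates, $C_i^+=C_iU^{-1}$, $\mathcal O_j^+=[I\ 0]$, and
$$A^+=(\dot U+UA)U^{-1}=\operatorname{col}(I,\Theta_Y)\operatorname{col}(C_1^+,\dots,C_j^+). \tag{7}$$
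The first expression shows that $A^+$ has grade $\alpha$. The matrices $C_j^+,\dots,C_q^+$ have grade $r$.

Apply (5) to $\dot C_i^+=C_{i+1}^+-C_i^+A^+$ for $i=q-1,\dots,j$. It follows that $C_j^+$ has grade $\min\{r+q-j,\alpha+1\}$. This minimum is $\alpha+1$, because $2j\le r+q+1$. The second expression in (7) now shows that $A^+$ has grade $\alpha+1$. After $j-1-r$ such steps the claim holds. $\square$

We use these coordinates in the next two lemmas.

If $m\ge1$, then $j<\bar n$. Choose $m$ rows $R$ of the identity that maximize $|\det\operatorname{col}(\mathcal O_j(0),R)|$. By the Cauchy–Binet formula, this maximum is at least $\delta^{pj}\binom nm^{-1/2}$. There is therefore a uniform $T_0>0$ such that
$$[S\ \ V]=\operatorname{col}(\mathcal O_j,R)^{-1}$$
is uniformly bounded on $[0,T_0]$. Here $V$ has $m$ columns.

If $m=0$, replace $j$ by $\bar n\le j$, put $S=\mathcal O_j^\dagger$, and omit $R$, $V$ and the signal $\eta$ below. In both cases $S$ and $V$ have grade $j-1$, and $S\mathcal O_j+VR=I$.

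For a polynomial row $\theta(s)\in\mathbb R^{1\times n}$, define
$$\dot\eta=-(\mathcal N\theta+\eta RA)V,\quad\eta(0)=0,\qquad [\gamma_0\ \cdots\ \gamma_{j-1}]=(\mathcal N\theta+\eta RA)S, \tag{8}$$
$$\mu_j=0,\quad \mu_i=\gamma_i-\dot\mu_{i+1},\qquad \psi=\theta+\eta R-\sum_{i=1}^{j-1}\mu_iC_{i-1},\qquad\kappa=\mu_0, \tag{9}$$
where $\gamma_i,\mu_i\in\mathbb R^{1\times p}$. For $j=1$, (8) is an adjoint version of Luenberger's order reduction [10].

**Lemma 2 (Reduced adjoint equation).** The kernels $\psi$ and $\kappa$ are computable, depend linearly on $\theta$, and satisfy $\mathcal N\psi=\kappa C$. If $\eta(s_*)=0$ and $\mathcal N\theta=O(|s-s_*|^{j-1})$ at a point $s_*$, then $\psi(s_*)=\theta(s_*)$.

*Proof.* By (5), $\eta$ has grade $j$. Thus each $\gamma_i$ has grade $j-1$, and $\mu_i$ has grade $i$. From (8),
$$\mathcal N(\theta+\eta R)=(\mathcal N\theta+\eta RA)(I-VR)=\sum_{i=0}^{j-1}\gamma_iC_i .$$
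Since $\mathcal N(\mu_iC_{i-1})=\dot\mu_iC_{i-1}+\mu_iC_i$, we obtain
$$\mathcal N\psi=\sum_{i=0}^{j-1}(\gamma_i-\dot\mu_{i+1})C_i-\sum_{i=1}^{j-1}\mu_iC_i=\mu_0C .$$
Under the conditions at $s_*$, we have successively $\eta=O(|s-s_*|^j)$, $\gamma_i=O(|s-s_*|^{j-1})$ and $\mu_i=O(|s-s_*|^i)$. Hence all corrections to $\theta$ in (9) vanish at $s_*$. $\square$

The next lemma takes the place of the unitary boundary conditions of [13].

**Lemma 3 (Boundary values).** After a uniform reduction of $T_0$, the following holds for $T\le T_0$ and $\tau\in[T/2,T]$. Every row $\lambda$ equals $\psi(\tau)$ for some $\theta$ that is divisible by $s^j$ and has degree at most $2j+\bar n-2$. The coefficients of $\theta$ are bounded by $c\|\lambda\|$, with $c$ independent of the plant, the window and $\tau$.

*Proof.* Take the Hermite polynomial of degree at most $2j-1$ that is divisible by $s^j$ and whose derivatives of order less than $j$ at $\tau$ agree with those of the solution of $\mathcal N\theta=0$, $\theta(\tau)=\lambda$.

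Let $\varpi$ be the multiple of $s^j(\tau-s)^j$ with integral one on $[0,\tau]$. Adding $\varpi g$, for a polynomial row $g$ of degree at most $\bar n-2$, preserves the Hermite data. By Lemma 2, it suffices to show that such an addition can change $\eta(\tau)$ arbitrarily, with uniform bounds. There is nothing to show if $m=0$.

Let $\dot\Phi=RAV\Phi$ with $\Phi(0)=I$. For a unit vector $\beta\in\mathbb R^m$, put $\bar x=V\Phi\beta$ and $f=\dot{\bar x}-A\bar x$. For $\theta=\varpi g$, equation (8) and partial integration give
$$\eta(\tau)\Phi(\tau)\beta=-\int_0^\tau(\mathcal N\theta)\bar x\,ds=\int_0^\tau\varpi\, g f\,ds. \tag{10}$$

We have $C\bar x\equiv0$ and $R\bar x(0)=\beta$. Differentiating the first identity yields
$$0=C_i\bar x+\sum_{a=0}^{i-1}(C_{i-1-a}f)^{(a)},\qquad i<\bar n .$$
Since $\|\mathcal O_{\bar n}(0)\bar x(0)\|\ge\delta$, it follows that $\max_{i\le\bar n-2}\|f^{(i)}(0)\|\ge c_1>0$.

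Let $\bar f$ be the Taylor polynomial of $f$ at $0$ of degree $\bar n-2$, and let $\|\cdot\|_\varpi$ be the $\mathcal L_2$ norm with weight $\varpi$. Rescaling to $[0,1]$ and Taylor's theorem give
$$\|\bar f\|_\varpi\ge c_2\tau^{\bar n-2},\qquad \|f-\bar f\|_\varpi\le c_3\tau^{\bar n-1},$$
with uniform positive constants. Take $T_0\le c_2/(2c_3)$. For $g=\bar f^\top/\|\bar f\|_\varpi$, the integral in (10) is then at least $c_2\tau^{\bar n-2}/2$.

Thus the adjoint of the map $g\mapsto\eta(\tau)\Phi(\tau)$ is uniformly bounded below. The map has a uniformly bounded right inverse, as required. $\square$

### 2.3 The Resulting MF-based Observer

Apply (8) and (9) to the rows $\theta=s^ae_i^\top$, for $j\le a\le2j+\bar n-2$ and $1\le i\le n$. Stack the rows $\psi U$ into $\Psi$ and the rows $\kappa$ into $K$. For a window opened at $t_0$, the estimate is
$$\hat x(t_0+\tau)=\Psi(\tau)^\dagger\int_0^\tau\big(K(s)\tilde y(t_0+s)+\Psi(s)w(t_0+s)\big)\,ds,\qquad \tfrac T2\le\tau<T. \tag{11}$$
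A window is opened at every multiple of $T/2$, so two copies run at a time.

**Theorem 1 (MF-based observer with partial integration).** Under Assumption 1, for every $T>0$ there is an observer of type $(r,m)$, linear in $(\tilde y,w)$, such that
$$\|\hat x(t)-x(t)\|\le c\,\big(\|d\|_{\mathcal L_2[t-T,t]}+\|\nu\|_{\mathcal L_2[t-T,t]}\big)\qquad(t\ge T) \tag{12}$$
for all $\rho\in\mathcal P$, with one constant $c$. In particular it is exact. Its linear loops can be replaced by quadratures and nonlinear loops of dimension $m-1$.

*Proof.* A shorter window also gives (12), so assume $T\le T_0$. In the original coordinates, Lemma 2 gives $\mathcal N\Psi=KC$ and $\Psi(0)=0$. Hence
$$\Psi(\tau)x(t_0+\tau)=\int_0^\tau\big(Ky+\Psi(w+d)\big)\,ds .$$
By Lemma 3, $\Psi(\tau)$ has a uniformly bounded left inverse. Thus $\Psi^\dagger\Psi=I$, and $\Psi^\dagger$ is uniformly bounded. The error is
$$\hat x-x=\Psi(\tau)^\dagger\int_0^\tau(K\nu-\Psi d)\,ds,$$
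and the Cauchy–Schwarz inequality gives (12).

The kernels are computable, so the observer has type $(r,m)$ when $m\ge1$. If $m=0$, then $U=I$ and $\eta$ is absent, so (11) is a single modulation.

Finally, the $i$-th column of the fundamental matrix of $\dot\xi=F\xi$ is $\exp\big(\int_0^s(F\upsilon)_i\big)\upsilon$, where
$$\dot\upsilon=F\upsilon-(F\upsilon)_i\,\upsilon,\qquad\upsilon(0)=e_i .$$
Since $\upsilon_i\equiv1$, this Riccati equation has dimension $m-1$. Its solution stays bounded if $T_0$ is small. Variation of constants then reproduces each linear loop. $\square$

**Remark 2 (Output injection).** Let $w=\phi(y,u,t)$, with $\phi$ uniformly Lipschitz in $y$, and feed the observer with $\phi(\tilde y,u,t)$. The mismatch is a disturbance bounded by a multiple of $\|\nu\|$. Hence (12) also holds for these nonlinear plants.

## 3 Optimality via Hidden Motions of the State

**Theorem 2 (Sharp trade-off).** Under Assumption 1, an exact observer of type $(r,k)$ exists if and only if $k\ge m$, with $m$ given by (4).

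Sufficiency is Theorem 1. For necessity, let $m\ge1$. Choose $R,S,V$ as above for $\rho^\circ$, in the original coordinates. Fix $x^\circ$ with $\mathcal O_jx^\circ\ne0$ and $Rx^\circ\ne0$. We prove a local statement.

**Proposition 1 (Loss of tracking).** Let a cascade of type $(r,k)$ with $k<m$ start at $t_0$ from any initial value. Let $x(t_0)=x^\circ$ and $w=d=\nu=0$. For every $\varepsilon>0$ there is a smooth $\rho$ such that $\rho-\rho^\circ$ is supported in $(t_0,t_0+1)$, $\|\rho-\rho^\circ\|_{\mathcal C^N}<\varepsilon$, and $\hat x\ne x$ somewhere on $[t_0,t_0+\varepsilon]$.

This implies necessity. Run the plant $\rho^\circ$ so that it reaches $x^\circ$ at an update instant $t_0\ge T$. The cascade chosen at $t_0$ is the same for all continuations, and small perturbations of $\rho^\circ$ lie in $\mathcal P$.

For the proof, we construct infinitesimal motions of the coefficients that move $m$ coordinates of the state without revealing them to the cascade. We then show that small loops cannot follow these motions. Throughout Sections 3.1–3.3, suppose that the conclusion of Proposition 1 fails for some $\varepsilon$.

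### 3.1 Vector Fields that Preserve Exactness

A *test signal* starts at $t_0$ with the derivatives of $\rho^\circ$ and satisfies $\rho^{(N+1)}=v$, where $v$ is piecewise constant and $\|v\|\le1$.

There is an $\varepsilon'>0$ such that $\hat x=x$ on $[t_0,t_0+\varepsilon']$ for all test signals. To see this, approximate $v$ in $\mathcal L_1$ on that interval by smooth functions with the same bound and with support in its interior. Integrate $N+1$ times and multiply by a fixed cutoff. This gives admissible perturbations of $\mathcal C^N$ norm $O(\varepsilon')$. Continuous dependence allows passage to the limit.

We use the coordinates $t$, $\rho_i=(G_i,H_i)$ for $\rho^{(i)}$ with $i\le N$, $x$, and the loop states. A modulation contributes the coordinates
$$\xi_{l,a}(t)=\int_{t_0}^t\partial_1^ag_l(t,\zeta_l(\tau))\,d\tau,\qquad \dot\xi_{l,a}=\xi_{l,a+1}+\partial_1^ag_l(t,\zeta_l),\qquad a\ge0,$$
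where $\partial_1$ differentiates the first argument. Let $\omega$ be the initial point. Let $\mathcal R$ be the ring of germs at $\omega$ of smooth functions of finitely many coordinates. A vector field has one component in $\mathcal R$ for each coordinate and acts by the chain rule.

The dynamics are $D+P_N(v)$. Here $D$ is the vector field for $v=0$, and $P_N(E)$ differentiates with respect to $\rho_N$ in the constant direction $E=(E_G,E_H)$.

Let $\mathcal I$ be the ideal of germs $f$ that vanish along all test trajectories on some interval $[t_0,t_0+\varepsilon_f)$. It contains the components of $h-x$, and its elements vanish at $\omega$. Any value of $v$ can be switched on at any time, so taking right derivatives shows that $(D+P_N(v))\mathcal I\subset\mathcal I$.

The vector fields that preserve $\mathcal I$ form a Lie algebra and an $\mathcal R$-module, denoted by $\mathfrak T$. It contains $D$ and every $P_N(E)$, and
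$$(Xh)(\omega)=(Xx)(\omega)\qquad\text{for all }X\in\mathfrak T. \tag{13}$$

We next count the output derivatives on which a vector field depends. Put $y_i=C_ix$, so that $Dy_i=y_{i+1}$ for $i<N+q$. Let $\mathcal R_{\alpha,l}\subset\mathcal R$ consist of the smooth functions of $t,\rho_0,\dots,\rho_N$, of $y_0,\dots,y_{\alpha-1}$, and of the coordinates of the blocks preceding $l$. We say that $X$ has *level $\alpha$* if $Xt$ is constant and, according to the kind of block $l$,

- (M) $X\xi_{l,a}-(Xt)\,\xi_{l,a+1}\in\mathcal R_{\alpha,l}$ for all $a$;
- (L) $X\xi_l$ is affine in $\xi_l$ with coefficients in $\mathcal R_{\alpha,l}$;
- (N) $X\xi_l\in\mathcal R_{\alpha,l+1}$.

A field of level $\alpha$ also has every higher level. The field $D$ has level $1$.

**Lemma 4 (Lifted variations).** Define $P_{i-1}(E)=[P_i(E),D]\in\mathfrak T$ for all $i\le N$.

1. For $i\ge0$, $P_i(E)$ acts on $(t,\rho_0,\dots,\rho_N,x)$ as the derivative with respect to $\rho_i$ in the direction $E$.
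2. For $a\ge1$, $P_{-a}(E)$ annihilates $t$ and all $\rho_i$, and $P_{-a}(E)x=W_ax$. Here $W_1$ is the variation of $A$ in the direction $E$, and
$$W_{a+1}=AW_a-W_aA-DW_a. \tag{14}$$
For $a\le q$, the first $q-a$ block rows of $W_a$, each of height $p$, vanish. The next block row is $E_G$.
3. For $i\ge-q$, $P_i(E)$ has level $\max\{r-i,0\}$.

*Proof.* The plant components of $D$ and $P_N$ do not depend on the cascade. Computing their brackets gives item 1 and (14). The claim about block rows follows by induction from (14), since the first $q-1$ block rows of $A$ act as a shift.

The cascade components of $D$ do not depend on $\rho_i$ for $i>r$. Hence $P_i$ has no cascade components for $i\ge r$.

Now let $-q<i\le r$, and suppose that $P_i$ has level $\alpha=r-i$. Items 1 and 2 give $P_iy_0=0$. Therefore
$$P_i\mathcal R_{1,l}\subset\mathcal R_{\alpha+1,l},\qquad D\mathcal R_{\alpha,l}\subset\mathcal R_{\alpha+1,l}.$$
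Apply these inclusions to $P_{i-1}\xi=P_i(D\xi)-D(P_i\xi)$. For a nonlinear loop, both terms lie in $\mathcal R_{\alpha+1,l+1}$. For a linear loop, both are moreover affine in $\xi_l$. For a modulation, both lie in $\mathcal R_{\alpha+1,l}$, because $P_it=0$. Thus $P_{i-1}$ has level $\alpha+1$. $\square$

### 3.2 Motions Hidden from the Cascade

Replace $x$ by the coordinates $Y=\mathcal O_jx$ and $z=Rx$, and put $b=(t,\rho_0,\dots,\rho_N,Y)$. Call $X\in\mathfrak T$ *blind* if:

- it has level $j$;
- $Xb$ depends only on $b$;
- $Xz$ is affine in $z$, with coefficients depending only on $b$.

The cascade components of a blind field do not depend on $z$. A blind field maps each $\mathcal R_{j,l}$ into itself, so the blind fields form a real Lie algebra. For a modulation, note that the shift terms cancel in a bracket because $Xt$ is constant.

Let $\mathfrak g$ be the subalgebra of blind fields with $(Xb)(\omega)=0$. For $X\in\mathfrak g$, let $\pi(X)$ be the affine vector field on $\mathbb R^m$ obtained from $Xz$ by fixing $b=b(\omega)$. Since $Xb$ vanishes there, $\pi$ is a Lie algebra homomorphism.

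**Lemma 5 (Hidden motions).** Every affine vector field on $\mathbb R^m$ belongs to $\pi(\mathfrak g)$.

*Proof.* At $b=b(\omega)$ we have $x=SY(\omega)+Vz$ with $Y(\omega)\ne0$. It therefore suffices to find, for each $\Gamma\in\mathbb R^{m\times n}$, a field $X\in\mathfrak g$ with $Xz=\Gamma x$ there.

*Case $r<q$.* Here $r+1\le j\le q$, and $Y$ consists of the first $pj$ coordinates of $x$. Consider
$$P_{-1}(0,E_H),\qquad P_{-a}(E_G,0)\quad(1\le a\le q-j).$$
Their levels are $r+1\le j$ and $r+a\le r+q-j\le j$. By Lemma 4 they annihilate $b$, so they lie in $\mathfrak g$. By the echelon form in item 2, their matrices at $\omega$ span all matrices whose first $pj$ rows vanish. This gives every $\Gamma$.

*Case $r\ge q$.* Put $\iota=j-1-q\ge0$ and define
$$\tilde D=D-\sum_{a,a'}(C_j)_{aa'}\,P_\iota(e_ae_{a'}^\top,0)\in\mathfrak T .$$
By (4),
$$r-\iota=r+q+1-j\le j, \tag{15}$$
so $\tilde D$ has level $j$.

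We have $DC_i=C_{i+1}-C_iA$. By (3), the correction removes the term $C_j$ from $DC_{j-1}$ and does not act on $C_0,\dots,C_{j-2}$. With $J$ the nilpotent upper block shift and $H_{N+1}=0$, this gives
$$\tilde D\mathcal O_j=J\mathcal O_j-\mathcal O_jA,\qquad \tilde Dx=Ax,\qquad \tilde DH_i=H_{i+1}. \tag{16}$$
Hence $\tilde DY=JY$, and $\tilde D$ is blind.

The first $pq$ rows of $V$ vanish, because $\mathcal O_qV=0$. We can therefore write $V\Gamma=\operatorname{col}(0,E_H)$. The field $Q_N=P_N(0,E_H)$ is blind, and so are the fields $Q_{i-1}=[Q_i,\tilde D]$.

Since $j>q$, the matrix $A$ is an affine function of $H_0$ and $\mathcal O_j$. Thus (16) is a closed system in $(H_0,\dots,H_N,\mathcal O_j,x)$. For $i\ge0$, $Q_i$ acts on these variables as the derivative with respect to $H_i$ in the direction $E_H$. One more bracket gives
$$Q_{-1}H_i=0,\qquad Q_{-1}\mathcal O_j=-\mathcal O_jV\Gamma,\qquad Q_{-1}x=V\Gamma x .$$
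Consequently $Q_{-1}t=0$, $Q_{-1}Y=0$ and $Q_{-1}z=\Gamma x$.

At $\omega$ we have $\mathcal O_jV=0$. By (3), $Q_{-1}$ therefore annihilates $G_0,\dots,G_\iota$ at $\omega$. Its remaining components along $b$ at $\omega$ are removed by subtracting a constant combination of the fields $P_i(E_G,0)$ with $\iota<i\le N$. These fields are blind and annihilate $Y$ and $z$. The result is the required $X\in\mathfrak g$. $\square$

Inequality (15) explains the factor two in the trade-off. Reaching $C_{j-1}$ from the highest available derivative takes $r+q+1-j$ brackets, and each bracket exposes one more of the signals $y_0,y_1,\dots$. Only the first $j$ of these signals are decoupled from $z$.

### 3.3 Descent along the Cascade

The last step adapts the block-by-block argument of differential Galois theory and of cascade decompositions [9, 19].

We use the classical fact that a proper subalgebra of $\mathfrak{sl}_m$ has codimension at least $m-1$. For completeness, complexify and suppose that a subalgebra of codimension $c\le m-2$ exists. The subalgebras of that codimension form a projective variety. A connected solvable algebraic group acting on a nonempty projective variety has a fixed point [2]. Hence one such subalgebra $\mathfrak h$ is normalized by the upper triangular algebra $\mathfrak b$. The algebra $\mathfrak h+\mathfrak b$ is block upper triangular and has codimension less than $m-1$, so it is everything. Thus $\mathfrak h$ is a nonzero ideal, and $c=0$.

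**Lemma 6 (Size of the loops).**

1. If $\pi(\mathfrak g)$ contains all affine vector fields, then $k\ge1$.
2. If $m\ge2$, $\pi(\mathfrak g)\supset\mathfrak{sl}_m$ and $z(\omega)\ne0$, then $k\ge m$.

*Proof.* The map $h$ depends only on $b$ and the cascade coordinates. By (13), if $X\in\mathfrak g$ has zero cascade components at $\omega$, then $\pi(X)$ vanishes at $z(\omega)$.

Suppose that $k=0$. The cascade components of a field in $\mathfrak g$ are then functions of $b$. They therefore vanish at $\omega$ for every bracket of two such fields. However, the bracket of the dilation field with a nonzero translation is a nonzero translation, which vanishes nowhere. This proves item 1.

For item 2, suppose that $k<m$, and put $\mathfrak g_0=\pi^{-1}(\mathfrak{sl}_m)$. We construct decreasing subalgebras $\mathfrak g_l$ with $\pi(\mathfrak g_l)=\mathfrak{sl}_m$, whose components along blocks $1,\dots,l$ vanish at $\omega$. For $X\in\mathfrak g_{l-1}$, let $\pi_l(X)$ be its component along block $l$, with $b$ and the preceding blocks fixed at $\omega$. Like $\pi$, the map $\pi_l$ is a homomorphism.

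(M) The fields $\pi_l(X)$ are translations and commute. Thus $\mathfrak g_l=\ker\pi_l$ contains $[\mathfrak g_{l-1},\mathfrak g_{l-1}]$, whose image under $\pi$ is $[\mathfrak{sl}_m,\mathfrak{sl}_m]=\mathfrak{sl}_m$.

(L) The fields $\pi_l(X)$ are affine in at most $m-1$ variables. Thus $\mathfrak g_l=\ker\pi_l$ is an ideal of codimension at most $m^2-m<m^2-1$. Its image under $\pi$ is a nonzero ideal of the simple algebra $\mathfrak{sl}_m$, hence all of it.

(N) Let $\mathfrak g_l$ consist of the $X$ for which $\pi_l(X)$ vanishes at $\xi_l(\omega)$. This is a subalgebra of codimension at most $m-2$. Its image under $\pi$ is $\mathfrak{sl}_m$, by the fact above.

Taking $l=L$ shows that every traceless matrix annihilates $z(\omega)\ne0$, which is impossible. $\square$

Lemmas 5 and 6 give $k\ge m$, contradicting $k<m$. This proves Proposition 1 and Theorem 2. $\square$

### 3.4 Single Inputs, Asymptotic Observers and Sampled Data

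For the canonical form, the lower bound does not require many independent coefficients.

**Corollary 1 (One scalar input).** Let $m=\lfloor(n-r)/2\rfloor\ge2$, and consider
$$y^{(n)}=u(t)\big(y^{(n-1)}+y^{(n-m-1)}\big),\qquad x=(y,\dots,y^{(n-1)})^\top. \tag{17}$$
No observer of type $(r,k)$ with $k<m$ is exact for all smooth $u$ in a $\mathcal C^N$ neighborhood of zero.

*Proof.* Here $p=1$, $q=n$ and $j=n-m$. Repeat the proof of Proposition 1 with $\rho^\circ=0$, $x^\circ=e_n$, and $v$ parallel to $E=e_n^\top+e_j^\top$. As in Lemma 5, the fields $P_{-a}(E)$ with $1\le a\le m$ lie in $\mathfrak g$.

The term $DW_a$ in (14) produces only monomials containing some $\rho_i$ with $i\ge1$, and these vanish at $\omega$. Since $Y(\omega)=0$, the field $\pi(P_{-a}(E))$ is linear, with matrix
$$Z_a=e_{m-a+1}e_m^\top+\sum_{i=1}^{a-1}(-1)^i\binom{a-1}{i}e_{m-a+1+i}\,e_i^\top .$$
In particular $Z_1=e_me_m^\top$. For $a\ge2$, the components of $Z_a$ in the eigenspaces of $[Z_1,\cdot\,]$ for the eigenvalues $-1$ and $1$ are $e_{m-a+1}e_m^\top$ and $\pm e_me_{a-1}^\top$. These components belong to the Lie algebra generated by the $Z_a$, and they generate $\mathfrak{sl}_m$. Item 2 of Lemma 6 applies. $\square$

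**Corollary 2 (Asymptotic observers).** Consider a globally defined, time-invariant cascade of type $(r,k)$ with $k<m$, whose modulations are finite-dimensional linear time-invariant filters. Suppose that, from every initial value, bounded data produce a bounded cascade state. Then there are a $\rho\in\mathcal P$, a bounded smooth $w$ and a bounded plant trajectory with $d=\nu=0$ for which $\hat x-x\not\to0$.

*Proof.* Fix $\varepsilon<1/2$ so that the closed $\mathcal C^N$ ball of radius $\varepsilon$ about $\rho^\circ$ lies in $\mathcal P$. A *maneuver* on $[0,1]$ starts at $x^\circ$ and consists of a smooth perturbation in this ball, supported in $(0,1)$, together with the input
$$w(t)=\chi(t)\,\Phi_A(t,1)\big(x^\circ-\Phi_A(1,0)x^\circ\big).$$
Here $\Phi_A$ is the transition matrix, and $\chi$ is a fixed smooth function with support in $(1/2,1)$ and integral one. Every maneuver returns the plant to $x^\circ$.

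For an initial cascade state $\xi$, let $\Delta(\xi)$ be the supremum of $\min\{1,\|\hat x(t)-x(t)\|\}$ over all maneuvers and all $t\in[0,1]$. This function is lower semicontinuous, and it is positive by Proposition 1.

Concatenate maneuvers, choosing each to produce an error of at least $\Delta(\xi)/2$ from the current state $\xi$. The data are bounded, so these states lie in a compact set. On that set $\Delta$ has a positive minimum. $\square$

In the Luenberger observers of [1] for nonautonomous systems, the transformation generally depends on the past of the input. One proposed substitute is to pass the input through a finite bank of linear filters [4]. For $m\ge2$, Corollary 2 shows that no finite stack of stable linear filters and smooth static maps converges on all of $\mathcal P$.

Without a continuous output, the argument reduces to the classical open-loop obstruction.

**Corollary 3 (Sampled output).** If $y$ is supplied only at fixed instants without a finite accumulation point, then no observer of type $(r,k)$ with $k<n$ is exact on $\mathcal P$, whatever the value of $r$.

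*Proof.* Count the sampling instants among the updates, so that the cascades do not receive $y$. Repeat the argument with $j=0$, $Y$ absent and $z=x$. The fields $D$ and $P_N$ are then blind, and so are all $P_i$. By Lemma 4, the fields $P_{-1}(0,E_H)$ and $P_{-a}(E_G,0)$ with $1\le a\le q$ give all linear vector fields on $\mathbb R^n$. Item 2 of Lemma 6 applies with $m=n$. $\square$

Thus no integration-free choice of kernel recovers, on the whole class, the fixed-time convergence that is lost in the sampled-data observer of [13].

## 4 Implementation

### 4.1 Realization of the Observer

For a single output, Theorem 2 takes the following form.

| Plant class | Exact observer exists iff | Least $r$ for one modulation layer | Least $k$ without derivatives |
|---|---|---|---|
| $A(t)$, $C(t)$ | $r+2k\ge2n-2$ | $2n-2$ | $n-1$ |
| $A(t)$, constant $C$ | $r+2k\ge2n-3$ | $2n-3$ | $n-1$ |
| Observability canonical form | $r+2k\ge n-1$ | $n-1$ | $\lfloor n/2\rfloor$ |

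The companion-form observer of [13] is therefore within one derivative of the optimum for general plants. For the canonical form it uses the least possible number among single-layer designs.

Given $r$, the design proceeds as follows.

1. Compute $j$ and $m$ from (4).
2. If $r\le q-2$, apply the transformation (6) a total of $j-1-r$ times.
3. At the start of each window, select $R$ and reset the loops and integrators.
4. Generate the kernels from (8) and (9), expanding the derivatives symbolically.
5. Evaluate (11).

The polynomials $\theta$ do not depend on the plant. Further polynomials divisible by $s^j$ may be added for tuning without affecting exactness.

### 4.2 Third-order Example without Coefficient Derivatives

Consider
$$y^{(3)}=a_0(t)y+a_1(t)\dot y+a_2(t)\ddot y+w$$
with a scalar input $w$. The companion-form kernel contains $\dot a_1$ and $\ddot a_2$, and the transition matrix of a generic third-order equation cannot be expressed by quadratures. Nevertheless, (4) gives $m=1$ for $r=0$.

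The transformation (6) is
$$\Theta_2=\exp\Big(-\int_0^sa_2\Big),\qquad \Theta_i=-\int_0^s\Theta_2a_i\quad(i=0,1),\qquad z=\Theta_0y+\Theta_1\dot y+\Theta_2\ddot y .$$
For a polynomial $\varphi$ divisible by $s^2$, solve the scalar equation $\Theta_2\dot\eta+\Theta_1\eta=-\varphi$ with $\eta(0)=0$. Put $\mu=\dot\varphi+\Theta_0\eta+\Theta_1\dot\eta$. Direct differentiation gives
$$\frac{d}{ds}\big(\varphi\dot y+\eta z-\mu y\big)=\big(\Theta_2(a_0\eta+a_1\dot\eta)-\ddot\varphi-\Theta_1\ddot\eta\big)\,y+\Theta_2\eta\,w,$$
where
$$\ddot\eta=a_1\eta+a_2\dot\eta-(\dot\varphi+\Theta_1\dot\eta)/\Theta_2 .$$
This is the modulation identity for $\theta=\varphi e_2^\top$. It contains only quadratures and no derivative of any $a_i$. The same holds for the other rows of (11).

### 4.3 Fourth-order Bilinear Example

At the next order such a formula no longer exists. By Corollary 1, the system
$$y^{(4)}=u(t)\big(y^{(3)}+\dot y\big)$$
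has no exact observer of type $(0,1)$, although its observability matrix is the identity for every input. By Theorem 1, it has one by quadratures as soon as $\dot u$ is available. It also has one without $\dot u$ if linear loops of dimension two are allowed.

## 5 Conclusion

For causal smooth cascade observers on the classes of Assumption 1, formula (4) gives the least order of integration for every number of coefficient derivatives. MF observers that are linear in the measurements attain this bound, with fixed-time convergence and an $\mathcal L_2$ error estimate.

The result concerns exact reconstruction on a whole class of plants. Families with more structure may admit cheaper designs, and approximate or nonsmooth observers are not excluded. The proof of Theorem 1 uses short windows and does not optimize the constant in (12). How the best noise gain varies along the trade-off remains open.
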